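# Limits of Recovering Interleaved Processes with Compressing Sequential Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The encoding behind the GoKrimp algorithm stores gaps with the Elias code and allows patterns to interleave. Its authors tested it on a random interleaving of cyclic processes, where a correct pattern stays within one process. In this paper we study the exact optimum of that encoding on one such stream, with $k$ processes, $\ell$ letters per process and $N$ events. All results hold with high probability.

Fix $k\ge2$ and $\Lambda$, and let $N=\lceil\ell^\Lambda\rceil$ with $\ell\to\infty$. First, we show that more data makes the optimal patterns worse. For $1<\Lambda<2$, almost all consecutive events in pattern instances come from the same process. For $\Lambda>10$, a positive fraction do not. Second, for $\Lambda\ge2$ and $J=\min(k,\Lambda)$, we prove that the optimum costs $2\log k-\log J\pm O(\log\log 2J)$ bits per event, and that the same-process fraction is $O(\log\log 2J/\log J)$.

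We then turn to other gap codes. For every fixed code, this fraction is arbitrarily small when $k$ is large enough and $\log N/\log\ell\to\infty$. In contrast, a geometric code with integer mean above $k$ recovers the processes when $\ell\to\infty$ and $N\ge\ell\log^4\ell$.

## 1 Introduction

Lam, Mörchen, Fradkin and Calders [1] proposed to select sequential patterns by how well they compress the data. A main advantage claimed for their encoding is its support for interleaved patterns. The evidence is the *Parallel* dataset, in which five processes take turns at random. A pattern is counted as wrong if it mixes processes, and the top patterns found by their greedy algorithm are all correct.

It is natural to expect that a better optimizer and a longer stream would make this recovery more reliable. Figure 1 suggests otherwise. Putting two processes into the same patterns costs one bit per event to record their order. It also halves the gaps, which saves more than one bit.

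| Processes per pattern | Gap cost | Codeword cost | Total |
|---|---|---|---|
| 1 | 3.64 | 0 | 3.64 |
| 2 | 2.27 | 1 | 3.27 |
| 4 | 1 | 2 | 3 |

*Figure 1: Bits per event for four processes, in the limit of long patterns and unlimited data.*

This example only compares three encodings. An optimal encoding may skip events, change processes inside a pattern, or exploit coincidences in the stream. To determine what it does, we prove lower bounds that apply to all dictionaries and all choices of instances.

Our contributions are listed below. They hold with high probability for a fixed number $k\ge2$ of processes with $\ell$ letters each.

1. For the Elias code, with $N=\lceil\ell^\Lambda\rceil$ and $\ell\to\infty$, the optimum separates the processes if $1<\Lambda<2$ and mixes them if $\Lambda>10$ (Theorem 1).
2. In the same setting, for $\Lambda\ge2$, we determine the optimal cost per event up to a doubly logarithmic term. Correct patterns cover a vanishing share of the data as $\min(k,\Lambda)$ grows (Theorem 2).
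3. Every fixed gap code fails in this way for large enough $k$, when $\log N/\log\ell\to\infty$ (Theorem 3).
4. An upper bound on $k$ is enough to choose a gap code whose optimum recovers the processes, when $\ell\to\infty$ and $N\ge\ell\log^4\ell$ (Theorem 4).
5. For the parameters $k=\ell=5$ used in [1], the Elias optimum mixes processes as $N\to\infty$ (Theorem 5).

No complexity assumption is used.

## 2 Related work

Three lines of research are relevant.

The first is pattern mining by the Minimum Description Length (MDL) principle, surveyed by Galbrun [2]. Krimp [3] treats itemsets, and SQS [4] treats sequences without interleaving. Interleaving is allowed in [1], in Squish [5], and in the probabilistic model of Fowkes and Sutton [6]. The lower bounds in [1] concern the difficulty of finding an optimum. Ours concern the optimum itself. They do not apply to methods that fit their gap model to the data.

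The second is the separation of interleaved sources. Batu, Guha and Kannan [7] studied the inference of interleaved Markov chains. Seroussi, Szpankowski and Weinberger [8] proved consistency of a penalized likelihood method for finite-memory sources on disjoint alphabets. Our streams are easy to separate by such methods, so the failure comes from the score. Grünwald and Langford [9] showed that MDL can be inconsistent for classification under misspecification.

The third is gap coding. Elias introduced universal integer codes [10] and the coding of symbols by recurrence intervals [11]. Golomb codes [12] are designed for geometric gaps, and their advantage over universal codes is familiar from index compression [13]. Our upper bounds use ordinary block coding, and our lower bounds start from Barron's no-hypercompression inequality [14]. We know of no earlier analysis of the optimal dictionaries of [1] on interleaved processes.

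## 3 Preliminaries

### 3.1 Parallel streams

Logarithms are binary, and $\lambda=\log\ell$. Let $k,\ell\ge2$ and $\Sigma=\{1,\dots,k\}\times\mathbb Z_\ell$.

**Definition 1 (Parallel stream).** *The schedule $X_1,\dots,X_N$ consists of independent uniform elements of $\{1,\dots,k\}$. The event at position $\tau$ is $S_\tau=(X_\tau,a)$, where $a$ is the number of earlier events of process $X_\tau$, modulo $\ell$.*

At each position, every process has one *available* letter, namely the one it would emit there. The available letters are determined by the earlier schedule. Two occurrences of a letter are at least $\ell$ positions apart.

The number $k$ is fixed in all limits. "W.h.p." means with probability tending to one. Hidden constants may depend on the fixed parameters unless we call them absolute.

Let $d_\tau$ be the distance from $\tau$ to the previous event of the same process, with $d_\tau=\tau$ if there is none. Let $G_p$ be geometric on $\{1,2,\dots\}$ with mean $1/p$. Within one process, the $d_\tau$ are independent copies of $G_{1/k}$. Hence, for each fixed $\psi$ with $\mathbb E|\psi(G_{1/k})|<\infty$, w.h.p.

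$$\frac1N\sum_\tau\psi(d_\tau)=\mathbb E\,\psi(G_{1/k})+o(1).\tag{3.1}$$

Likewise, the gaps between successive events of a fixed group of $j$ processes are independent copies of $G_{j/k}$.

### 3.2 Descriptions

A *description* is a sequence of choices. Each choice comes from a distribution of total mass at most one, determined by the earlier choices. A choice of mass $q$ costs $\log(1/q)$ bits. A *scheme* is a set of such rules under which every complete description determines at most one schedule. The following is the no-hypercompression inequality for our source.

**Lemma 1.** *For any scheme chosen independently of the stream, w.h.p. every description of the schedule costs at least $N\log k-\sqrt N$ bits.*

*Proof.* The complete descriptions have total mass at most one. So at most $k^N2^{-\sqrt N}$ of the $k^N$ equally likely schedules have a cheaper description. □

## 4 Data Encoding Scheme

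### 4.1 Description length

We recall the encoding of [1], allowing any code for the gaps. A *gap code* is a function $\gamma:\{1,2,\dots\}\to[0,\infty)$ with $\sum_g2^{-\gamma(g)}\le1$. The Elias code is

$$\gamma(g)=2\lfloor\log g\rfloor+1.$$

An *encoding* partitions the positions into *instances*, each of which spells a word from left to right. Its dictionary $D$ consists of these words and all letters. A *link* is a pair $p<p'$ of consecutive positions of one instance, and its *gap* is $p'-p$.

The *usage* $f(w)$ is one plus the number of instances of $w$. For a letter, we also add its number of occurrences in the non-singleton words of $D$. With $F=\sum_w f(w)$, the description length is

$$L=W+\sum_{\text{links}}\gamma(\text{gap}),\qquad W=\sum_{w\in D}f(w)\log\frac F{f(w)}.\tag{4.1}$$

Since $W$ is nondecreasing in each usage, adding unused words cannot help.

A non-singleton word of length $m$ with $u$ instances contributes $u+m+1\le2um$ to $F$. Therefore

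$$F\le2N+k\ell.\tag{4.2}$$

### 4.2 Decoding

The *word list* gives the words of the instances in order of their first positions.

**Lemma 2.** *The word list can be described in $W+2F$ bits. Together with the gaps, it determines the stream.*

*Proof.* Number the words of $D$, letters first. Send $|D|$ and the usages in unary, using at most $2F$ bits. Then send the letters, the spelling of each non-singleton word followed by its number, and the word list. Giving $w$ mass $f(w)/F$, these $F$ items cost $W$ bits.

To recover the stream, place the instances in order. Each starts at the leftmost free position. □

**Lemma 3.** *If $\ell\to\infty$, $N\ge\ell$ and $L=O(N)$, then $F=o(N)$. In particular, there are $o(N)$ instances and $N-o(N)$ links.*

*Proof.* A usage $f(w)$ is at most one more than the frequency of the first letter of $w$. So $f(w)\le3N/\ell$, and $W\ge F\log(F\ell/(3N))$. Either $F<3N/\sqrt\ell$, or this gives $F\le2L/\lambda$. □

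## 5 Problem Definition

**Definition 2 (Purity).** *A link is pure if its two events belong to the same process, and mixed otherwise. The purity $\beta$ of an encoding is its number of pure links divided by $N$.*

The patterns counted as correct in [1] have only pure links. Their instances, excluding singletons, cover at most $2\beta N$ events. Thus small purity means that correct patterns cover little of the data. Our positive results concern links and do not assert that every word is pure.

Let $L^*$ be the minimum of (4.1). We ask for the value of $L^*$ and for the purity of the encodings that attain it.

## 6 Merged Dictionaries

This section gives the construction behind all our upper bounds. Write $\Gamma(p)=\mathbb E\,\gamma(G_p)$.

Partition the processes into groups, and give each group a block length $m\ge2$. Cut the subsequence of each group's events into consecutive instances of length $m$. The fewer than $m$ remaining events become singletons.

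**Lemma 4.** *Suppose that every group, of size $j$ and block length $m$, satisfies $\Gamma(j/k)<\infty$ and $\ell^jj^m m\lambda=o(N)$. Then w.h.p.*

$$\frac{L^*}N\le\sum_{\text{groups}}\frac jk\left(\Gamma(j/k)+\log j+\frac{j\lambda+\log 2k}{m}\right)+o(1).$$

*Proof.* A block is determined by the $j$ letters available at its start and by $m$ choices of process. So a group has at most $\ell^jj^m$ possible words.

Give each such word mass $q(w)=1/(2k\ell^jj^m)$, and give each letter mass $1/(2k\ell)$. The total mass is at most one, so Gibbs' inequality gives $W\le\sum_wf(w)\log(1/q(w))$.

Under $q$, a dictionary entry costs $O(m\lambda)$ bits. The dictionary and the remaining singletons therefore cost $o(N)$. Each block costs $j\lambda+m\log j+\log2k$ bits apart from its gaps. By the law of large numbers, the group has $(j/k+o(1))N$ events, whose gaps cost at most $\Gamma(j/k)+o(1)$ on average. □

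Two special cases will be used repeatedly. Groups of size one with $m=\lceil\lambda^2\rceil$ give

$$L^*/N\le\Gamma(1/k)+o(1)\qquad\text{if }\ell\to\infty\text{ and }N\ge\ell\lambda^4.\tag{6.1}$$

A single group with $m=\lfloor\log N/(2\log k)\rfloor$ gives

$$L^*/N\le\log k+\gamma(1)+o(1)\qquad\text{if }(\log N)/\lambda\to\infty.\tag{6.2}$$

## 7 Analysis of the Elias Code

Throughout this section, $\gamma$ is the Elias code, $k\ge2$ and $\Lambda>1$ are fixed, $N=\lceil\ell^\Lambda\rceil$, and $\ell\to\infty$. Summing tail probabilities and applying Jensen's inequality give

$$\Gamma(p)=1+2\sum_{s\ge1}(1-p)^{2^s-1}\le1+2\log(1/p).\tag{7.1}$$

In particular, $L^*=O(N)$ w.h.p. by (6.1).

**Theorem 1.** *The following hold w.h.p.*

*(a) If $\Lambda<2$, every optimal encoding has purity $1-o(1)$.*

*(b) If $\Lambda>10$, every optimal encoding has at least $c_kN$ mixed links, where $c_k>0$ depends only on $k$. It is at least $N/100$ bits shorter than every encoding without mixed links.*

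**Theorem 2.** *There is an absolute constant $c$ with the following property. If $\Lambda\ge2$ and $J=\min(k,\Lambda)$, then w.h.p.*

$$\left|\frac{L^*}N-(2\log k-\log J)\right|\le c\log\log 2J,$$

*and every optimal encoding has purity at most $c\,(\log\log2J)/\log J$.*

The entropy of the stream is $\log k$ bits per event. By Theorem 2, reaching $(2-\theta)\log k$ bits per event, for $0<\theta\le1$, requires $\Lambda\ge k^\theta/(\log2k)^c$.

We first prove two supporting lemmas. They limit the number of processes that a reusable word can follow at once.

### 7.1 Repeated meetings

Define $r$ and $\varepsilon$ by

$$(r,\varepsilon)=\begin{cases}\bigl(1,\ (2-\Lambda)/4\bigr)&\text{if }\Lambda<2,\\[2pt] \bigl(\min(k,\lceil4\Lambda\rceil),\ 1/4\bigr)&\text{if }\Lambda\ge2,\end{cases}$$

and put $\Delta=\lfloor\ell^\varepsilon\rfloor$. Consider a list $a_0,\dots,a_r$ of letters from distinct processes. A *meeting* of this list is a position $\tau$ such that $S_\tau=a_0$ and each of $a_1,\dots,a_r$ occurs in $(\tau,\tau+\Delta]$.

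**Lemma 5.** *There is a constant $b=b(k,\Lambda)$ such that w.h.p. no list has more than $b$ meetings.*

*Proof.* If $r=k$, there are no lists. Otherwise, generate the schedule as the order of the points of $k$ independent Poisson processes of rate one.

Fix a list. Let $T_1<\dots<T_M$ be the first $M=\lceil N/\ell\rceil$ real times at which $a_0$ is emitted. These include all its occurrences in the stream. Each difference $T_{i+1}-T_i$ is a sum of $\ell$ independent exponential variables, so it is below $\ell/2$ with probability $e^{-\Omega(\ell)}$. Condition on the process of $a_0$, and assume that no difference is this small.

A Poisson variable of mean $\mu$ lies in a given residue class modulo $\ell$ with probability at most $1/\ell+2/\sqrt\mu$. Indeed, its distribution is unimodal and has no atom above $1/\sqrt\mu$. Set aside the nearest member of the class on each side of the mode. Every other atom in the class is at most the average of a block of $\ell$ atoms toward the mode, and these blocks can be chosen disjoint.

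At a meeting, the event count of each of the other $r$ processes lies in a prescribed set of $\Delta$ residues. Between $T_i$ and $T_{i+d}$, these counts have independent Poisson increments of mean at least $d\ell/2$. Sum over the index of the first meeting and the $b$ successive index differences. The probability of $b+1$ meetings is at most $M\vartheta^b$, where

$$\vartheta=\sum_{d=1}^M\left[\Delta\left(\frac1\ell+\frac3{\sqrt{d\ell}}\right)\right]^r.$$

If $\Lambda<2$, then $\vartheta\le\Delta(M/\ell+6\sqrt{M/\ell})=O(\ell^{-\varepsilon})$. If $\Lambda\ge2$, then $r\ge4\Lambda$, and $\vartheta\le M(4\ell^{-1/4})^r=O(1/\ell)$.

There are at most $(k\ell)^{r+1}$ lists. A union bound with a sufficiently large constant $b$ completes the proof. □

Cut each dictionary word greedily, from the left, into maximal factors involving at most $r$ processes. A link between two factors is a *cut link*.

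**Lemma 6.** *W.h.p. every optimal encoding has $o(N)$ cut links.*

*Proof.* Fix a cut in a word $w$. The factor before it, extended by the next letter, involves $r+1$ processes. Form a list from its first letter and one letter of each other process.

Suppose that, in an instance of $w$, the gaps of this extended factor sum to at most $\Delta$. Then its first position is a meeting of the list. By Lemma 5, this happens in at most $b$ instances. The dictionary has at most $F$ cuts, so this case accounts for at most $bF=o(N)$ cut links.

In every other case the gaps sum to more than $\Delta$. Since $\gamma(g)\ge\log(1+g)$, they cost at least $\log\Delta$ bits. Different cut links are charged to disjoint sets of links. So there are at most $L^*/\log\Delta=o(N)$ of these. □

### 7.2 Proof of Theorem 1

If $\Lambda<2$, then $r=1$ and the cut links are exactly the mixed links. Part (a) follows from Lemmas 3 and 6.

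For part (b), we first show that

$$\Gamma(1/k)-\Gamma(2/k)\ge\frac54+\frac1{64}.\tag{7.2}$$

For $k=2$, use $\Gamma(1)=1$ and the first three terms of the series for $\Gamma(1/2)$. For $k=3,4,5$, the series gives differences exceeding $1.30$, $1.36$ and $1.42$.

For $k\ge6$, put $p=1/k$ and $z=1-2p$. We have $(1-p)^{2^{s+1}-1}\ge(1-p)z^{2^s-1}$ and $\sum_{s\ge1}z^{2^s-1}\le z/(1-z^2)$. Hence

$$\Gamma(p)-\Gamma(2p)\ge2(1-p)-\frac{2pz}{1-z^2}=1+\frac{(1-2p)^2}{2(1-p)}\ge\frac{19}{15},$$

which proves (7.2).

Now group the processes in pairs with $m=\lceil8\lambda\rceil$. If $k$ is odd, leave one process alone with $m=\lceil\lambda^2\rceil$. A pair has $O(\ell^{10})$ possible words, so Lemma 4 applies. Each event of a pair costs at most $\Gamma(2/k)+5/4+o(1)$ on average. At least two thirds of the processes are paired, so

$$L^*/N\le\Gamma(1/k)-1/96+o(1).\tag{7.3}$$

Consider any encoding with $L\le\Gamma(1/k)N$ and $\mu N$ mixed links. By Lemma 3, all but $(\mu+o(1))N$ positions end a pure link. A pure link ending at $\tau$ costs at least $\gamma(d_\tau)$. With $V=\mathbb E\,\gamma(G_{1/k})^2$, equation (3.1) and the Cauchy–Schwarz inequality give

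$$L/N\ge\Gamma(1/k)-\sqrt{\mu V}-o(1).$$

Comparing this with (7.3) proves both claims, with $c_k=10^{-4}/V$. □

### 7.3 Proof of Theorem 2

All constants hidden in $O(1)$ in this proof are absolute.

**Upper bound.** Put $j_0=\lfloor J/(8\log J)\rfloor$. If $j_0\ge1$, form groups with sizes $j\in[j_0,2j_0)$ and block lengths $\lceil j\lambda\rceil$. Since $j(1+\log j)\le J/4<\Lambda$, Lemma 4 applies. By (7.1), an event of such a group costs at most $2\log k-\log j+2+o(1)$ on average. Thus

$$L^*/N\le2\log k-\log J+\log\log2J+O(1).\tag{7.4}$$

If $j_0=0$, then $J$ is bounded by an absolute constant, and (7.4) follows from (6.1).

**Notation for the lower bound.** Take an optimal encoding. Call a link *exceptional* if it is a cut link or its gap is at least $\ell$, and *regular* otherwise. At most $L^*/\lambda$ links have a gap of at least $\ell$. By Lemmas 3 and 6, there are $o(N)$ exceptional links and $N-o(N)$ regular links.

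Let $L_{\rm ex}$ be the gap cost of the exceptional links, and put $\kappa=\lfloor\log k\rfloor$. For a regular link with gap $g$, put $x=\kappa-\lfloor\log g\rfloor$. Summing over regular links, define

$$A=\frac1N\sum\max(x,0),\qquad B=\frac1N\sum\max(-x,0).$$

Since $\gamma(g)=2\kappa+1-2x$,

$$\frac{L^*}N\ge\frac{W+L_{\rm ex}}N+2\log k-2A+2B-O(1).\tag{7.5}$$

We use the following way to describe at most $N$ gaps. Suppose that the absolute values of their numbers $x$ sum to $\sigma N$. Send this sum in $o(N)$ bits. Then select the list of numbers $x$ among at most

$$2^N\binom{N+\sigma N}{N}\le(2e(1+\sigma))^N$$

possibilities. Finally, send the $\kappa-x$ low-order bits of each gap. The total is at most

$$N\kappa-\sum x+N\bigl(\log(1+\sigma)+O(1)\bigr).\tag{7.6}$$

We now turn the encoding into two different descriptions of the schedule.

**First description: few processes limit the short gaps.** Cut the instances at all exceptional links. This gives $o(N)$ segments, each involving at most $r$ processes. Order them by first position and send:

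- their lengths in unary, using $N$ bits;
- the set of processes and the first process of each segment, using $o(N)$ bits;
- one bit per regular link to say whether it is pure, and $\log r$ bits for the next process if it is mixed;
- the regular gaps, by (7.6).

Placing each segment at the leftmost free position recovers the schedule. There are at most $(1-\beta)N$ mixed links. With $\rho=(1-\beta)\log r$, Lemma 1 gives

$$A-B\le\rho+\log(1+A+B)+O(1).\tag{7.7}$$

**Second description: the words pay for the short gaps.** For a regular link $(p,p')$ with gap $g$, define its *reduced gap* as $g'=\min(g,d_{p'})$.

Let $\tau$ be the first position after $p$ at which the letter $S_{p'}$ is available. Since $g<\ell$, this letter does not occur strictly between $p$ and $p'$. It therefore stays available from $\tau$ through $p'$. Either $\tau=p+1$, or its process has an event at $\tau-1$. In both cases,

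$$p'=\tau-1+g'.\tag{7.8}$$

Send the word list, one bit per link to mark the exceptional ones, the exceptional gaps in the Elias code, and the reduced gaps of the regular links.

The decoder works from left to right. It knows the available letters and the next letter of each unfinished instance. It locates the end of an exceptional link from its gap. It locates the end of a regular link by (7.8), as soon as the required letter is available. At a position where no link ends, it starts the next instance. This recovers the stream.

To bound the cost, put $y_\tau=\kappa-\lfloor\log d_\tau\rfloor$. The variable $y=\kappa-\lfloor\log G_{1/k}\rfloor$ satisfies $\Pr(|y|\ge s)\le2^{2-s}$ for integers $s\ge1$. This follows from $\Pr(G_{1/k}\le u)\le u/k$ and Markov's inequality. By (3.1), $N^{-1}\sum_\tau|y_\tau|=O(1)$.

The number associated with a reduced gap is $x'=\max(x,y_{p'})$, so

$$|x'-\max(x,0)|\le|y_{p'}|.$$

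Different links have different right ends. By (7.6), the reduced gaps therefore cost at most $N(\kappa-A+\log(1+A)+O(1))$ bits. Lemmas 1–3 now give

$$\frac{W+L_{\rm ex}}N\ge A-\log(1+A)-O(1).\tag{7.9}$$

**Combining the bounds.** Put $T=A+B$. Substituting (7.9) and then (7.7) into (7.5) yields

$$L^*/N\ge2\log k-\rho+B-2\log(1+T)-O(1).$$

Inequality (7.7) and $\log(1+T)\le T/2+1$ imply $T\le4B+2\rho+O(1)$. Hence

$$\log(1+T)\le\log(1+B)+\log(1+\rho)+O(1).$$

The function $B-2\log(1+B)$ is bounded below, and $r\le5J$. We conclude that

$$L^*/N\ge2\log k-(1-\beta)\log J-2\log\log2J-O(1).\tag{7.10}$$

Since $\beta\ge0$, inequalities (7.4) and (7.10) give the estimate for $L^*$. Subtracting them gives $\beta\log J\le3\log\log2J+O(1)$. □

## 8 Other Gap Codes

The Elias code spends about $2\log g$ bits on a gap, while other universal codes spend $(1+o(1))\log g$. This section shows that such a replacement does not prevent the failure, but a code chosen from a bound on $k$ does.

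### 8.1 No fixed code handles every number of processes

**Theorem 3.** *For every gap code $\gamma$ and every $\eta>0$ there is a $k_0$ with the following property. If $k\ge k_0$ is fixed and $\log N/\log\ell\to\infty$, then w.h.p. every optimal encoding has purity at most $\eta$. The cycle length $\ell$ may be fixed or growing.*

*Proof.* Call a gap *long* if it exceeds $\sqrt k$. Put $\delta_k=\sum_{g>\sqrt k}2^{-\gamma(g)}$, which tends to zero as $k$ grows. Suppose that an optimal encoding has $u$ long gaps.

Send its word list and one bit per link to say whether the gap is long. Give a long gap mass $2^{-\gamma(g)}/\delta_k$, and any other gap mass $2^{-\gamma(g)}$. By Lemma 2, this describes the schedule in at most

$$L^*+2F+N-u\log(1/\delta_k)$$

bits. Lemma 1, (4.2) and (6.2) give $u\log(1/\delta_k)\le(\gamma(1)+5+o(1))N$.

A pure link whose gap is not long ends at a position with $d_\tau\le\sqrt k$. By (3.1), there are at most $(k^{-1/2}+o(1))N$ such positions. Therefore

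$$\beta\le\frac1{\sqrt k}+\frac{\gamma(1)+5}{\log(1/\delta_k)}+o(1).$$

Choose $k_0$ so that the first two terms sum to less than $\eta$ for all $k\ge k_0$. □

### 8.2 A bound on the number of processes is enough

For an integer $K\ge3$, put $s=\log\frac K{K-1}$. The *geometric code* of mean $K$ has the ideal code lengths $\gamma(g)=\log(K-1)+sg$.

**Theorem 4.** *Fix integers $2\le k<K$ and use the geometric code of mean $K$. Let $\ell\to\infty$ and $N\ge\ell\log^4\ell$. Then w.h.p., in every optimal encoding, all but $o(N)$ events are linked to the next event of their own process.*

*Proof.* By (6.1),

$$L^*\le N\bigl(\log(K-1)+sk\bigr)+o(N),\tag{8.1}$$

so Lemma 3 applies. Call a link $(p,p')$ *open* at $\tau$ if $p<\tau\le p'$. Let $t_\tau$ be the number of open links. Let $v_\tau\le t_\tau$ count those whose final letter is available at $\tau$. The gaps sum to $\sum_\tau t_\tau$, so

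$$L^*=W+N\log(K-1)+s\sum_\tau t_\tau-o(N).\tag{8.2}$$

Let $U$ be the set of positions that end a link. Its complement has size $o(N)$, so $U$ can be described in $o(N)$ bits. Describe the schedule by the word list, the set $U$, and a choice among the $v_\tau$ eligible instances at each $\tau\in U$. Lemma 1 gives

$$W\ge\sum_{\tau\in U}\log(k/v_\tau)-o(N).$$

The number $\omega=sk\ln2$ is at most $k/(K-1)\le1$, so $W\ge\omega W$. Using this in (8.2) and comparing with (8.1), we obtain

$$\sum_{\tau\in U}\left[(t_\tau-v_\tau)+\left(v_\tau-k-k\ln\frac{v_\tau}k\right)\right]\le o(N).$$

Each summand is nonnegative. It is at least a positive constant unless $t_\tau=v_\tau=k$. Call positions with $t_\tau=v_\tau=k$ *balanced*. All but $o(N)$ positions are balanced.

Fix $M$. Call $\tau$ *good* if $\tau,\dots,\tau+M$ are balanced and every process occurs among $\tau,\dots,\tau+M-1$. By the law of large numbers, at most $(k(1-1/k)^M+o(1))N$ positions are not good.

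Take a link open at a good position $\tau$, with final letter in process $i$. That letter is available, so it is emitted at the first event of $i$ at or after $\tau$. The link must end there. Otherwise it would be open with an unavailable letter at the next position, which is balanced. Thus the $k$ open links end at the first upcoming events of the $k$ processes, one for each.

Now suppose that $\tau$ and $\tau+1$ are both good. Let $\tau'>\tau$ be the next event of process $X_\tau$. A link ending at $\tau'$ is open at $\tau+1$ but not at $\tau$, so it starts at $\tau$. Since $M$ can be arbitrarily large, the theorem follows. □

With $K=k+1$, bound (8.1) is at most $\log k+\log e+o(1)$ bits per event, already for nearly linear $N$.

## 9 The Parallel Dataset

The experiment in [1] has short cycles, so Theorem 1 does not cover it. We treat its parameters directly.

**Theorem 5.** *Let $k=\ell=5$ and use the Elias code. As $N\to\infty$, w.h.p. $L^*<3.33N$, while every encoding without mixed links costs at least $(3.4-o(1))N$. Every optimal encoding has more than $N/100$ mixed links.*

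*Proof.* By (6.2), $L^*/N\le\log10+o(1)<3.33$.

For any encoding, let $q(a)$ be the sum of $f(w)/F$ over the words starting with $a$. An instance starting with $a$ pays at least $\log(1/q(a))$ for its codeword. A pure link ending at $\tau$ costs at least $Y_\tau=\min(7,\gamma(d_\tau))$. A mixed link costs at least $1\ge Y_\tau-6$. With $\mu N$ mixed links, this gives

$$L\ge\sum_\tau\min\left(\log\frac1{q(S_\tau)},\,Y_\tau\right)-6\mu N.$$

Put $Y=\min(7,\gamma(G_{1/5}))$ and $\varphi(x)=\mathbb E\min(x,Y)$. The empirical distribution of $(S_\tau,Y_\tau)$ converges to that of a uniform letter and an independent copy of $Y$. Hence, uniformly in $q$,

$$L/N\ge\frac1{25}\sum_a\varphi\left(\log\frac1{q(a)}\right)-6\mu-o(1).\tag{9.1}$$

We claim that $\varphi(x)+15\cdot2^{-x}\ge4$ for all $x\ge0$. We have $\Pr(Y\ge3)=0.8$, $\Pr(Y\ge5)=0.512$ and $\Pr(Y=7)>0.2$. Also, for $b>0$, the minimum of $bx+15\cdot2^{-x}$ is $b\log(15e\ln2/b)$. There are four cases.

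- On $[0,3]$, the expression decreases to $4.475$.
- On $[3,5]$, $\varphi(x)=1.064+0.512x$, and the expression exceeds $4.02$.
- On $[5,7]$, $\varphi(x)\ge2.624+0.2x$, and the expression exceeds $4.05$.
- For $x\ge7$, $\varphi(x)>4.02$.

Since $\sum_aq(a)=1$, inequality (9.1) gives $L/N\ge3.4-6\mu-o(1)$. Both remaining claims follow. □

Theorem 5 does not contradict the measurements in [1]. Those concern a greedy algorithm on one million events divided into many sequences. The theorem concerns the exact optimum on one stream, and our construction needs far more data.

## 10 Conclusions and future work

We have shown a limit on what better optimization can achieve for the encoding of [1]. On parallel streams with long cycles, the exact optimum separates the processes at moderate stream lengths and mixes them at larger polynomial lengths. We determined its cost per event up to a doubly logarithmic term. Every fixed gap code fails for enough processes and enough data, while a geometric code succeeds on long cycles when a bound on the number of processes is known.

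Two quantitative questions remain open. One is the exponent, between 2 and 10, at which the Elias optimum first has a positive fraction of mixed links. The other is the exact second-order term in Theorem 2. It would also be useful to know whether Theorem 4 holds when the gap code is fitted together with the dictionary.

## References

[1] H. T. Lam, F. Mörchen, D. Fradkin and T. Calders. Mining compressing sequential patterns. *Statistical Analysis and Data Mining* 7(1):34–52, 2014.

[2] E. Galbrun. The minimum description length principle for pattern mining: a survey. arXiv:2007.14009.

[3] J. Vreeken, M. van Leeuwen and A. Siebes. Krimp: mining itemsets that compress. *Data Mining and Knowledge Discovery* 23(1), 2011.

[4] N. Tatti and J. Vreeken. The long and the short of it: summarising event sequences with serial episodes. KDD 2012.

[5] A. Bhattacharyya and J. Vreeken. Efficiently summarising event sequences with rich interleaving patterns. SDM 2017.

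[6] J. Fowkes and C. Sutton. A subsequence interleaving model for sequential pattern mining. KDD 2016.

[7] T. Batu, S. Guha and S. Kannan. Inferring mixtures of Markov chains. COLT 2004.

[8] G. Seroussi, W. Szpankowski and M. J. Weinberger. Deinterleaving finite memory processes via penalized maximum likelihood. *IEEE Transactions on Information Theory* 58(12), 2012.

[9] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66, 2007.

[10] P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory* 21(2), 1975.

[11] P. Elias. Interval and recency rank source coding: two on-line adaptive variable-length schemes. *IEEE Transactions on Information Theory* 33(1), 1987.

[12] S. W. Golomb. Run-length encodings. *IEEE Transactions on Information Theory* 12(3), 1966.

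[13] I. H. Witten, A. Moffat and T. C. Bell. *Managing Gigabytes*. Morgan Kaufmann, 1999.

[14] P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.
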